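# Generic sufficiency of second order necessary conditions for normal extremals of evolution equations with final point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for semilinear evolution equations with finitely many final point equality and inequality constraints. The control set is an arbitrary weakly compact subset of a Hilbert space, and the control acts through a Hilbert–Schmidt operator. We shift the constraints and add to the cost a term $\int_0^T\langle c(t),u(t)\rangle\,dt$ with $c$ continuous. For almost every such perturbation, in the sense of prevalence, every normal Pontryagin extremal has a nondegenerate second variation. Its nonnegativity is then equivalent both to local optimality and to strong local optimality with quadratic growth. If, in addition, admissible relaxed controls exist and none is abnormal, then there are finitely many extremals and exactly one optimal control, although no convexity is assumed. The last statement is false for perturbations $c$ of class $C^2$.

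**Mathematics Subject Classification.** 49K20, 49K27, 49K40.

*Keywords and phrases:* Optimal control, evolution equation, second order condition, quadratic growth, prevalence.

## 1. Introduction

Throughout, $H$, $H_1$, $H_2$ are separable real Hilbert spaces, $A$ generates a $C_0$-semigroup on $H$, and $B:H_1\to H_2$ is a Hilbert–Schmidt operator. Fix $T>0$, $x_0\in H$ and a nonempty weakly compact set $U\subset H_1$. Write $\mathcal U$ for the set of measurable maps $u:[0,T]\to U$. The state equation is

$$x_t=Ax+f(t,x,u),\quad x(0)=x_0,\qquad f(t,x,u)=f_0(t,x)+f_1(t,x)Bu. \tag{1.1}$$

Systems that depend smoothly but nonlinearly on a finite dimensional control can also be written in this form (Corollary 2.5).

Choose an orthonormal basis $(e_i)$ of $H_1$ with $B^*Be_i=b_i^2e_i$, and numbers $\kappa_i>0$ with $\sum\kappa_i^2<\infty$ and $b_i/\kappa_i\to0$. Put $Ke_i=\kappa_ie_i$. Then $B=K_0K$ with $K_0$ compact. When $\dim H_1<\infty$ we take $K=\mathrm{Id}$. Set

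$$\mathbf d(u,u')\triangleq\int_0^T|K(u(t)-u'(t))|\,dt .$$

If $U$ is norm compact, $\mathbf d$ defines on $\mathcal U$ the topology of $L^1(0,T;H_1)$. Let $\mathcal V$ be the closed convex hull of $\mathcal U$ in $L^2(0,T;H_1)$, with the weak topology. It is compact and metrizable, and we call its elements relaxed controls. Our assumptions are the following.

**(H1)** *The maps $f_0:[0,T]\times H\to H$ and $f_1:[0,T]\times H\to\mathcal L(H_2;H)$ are twice Fréchet differentiable in $x$. Together with these derivatives, they are continuous in $(t,x)$ and bounded on bounded sets. The mild solutions $x_v$ of (1.1), $v\in\mathcal V$, exist on $[0,T]$ and are uniformly bounded (as is the case under linear growth).*

**(H2)** *$g_0,\dots,g_n\in C^2(H;\mathbb R)$, and $\ell:[0,T]\times U\to\mathbb R$ is bounded, Borel, and weakly lower semicontinuous in $u$.*

Put $\Sigma\triangleq C([0,T];H_1)$. For $(c,\theta)\in\Sigma\times\mathbb R^n$, problem $(P_{c,\theta})$ is to minimize over $\mathcal U$

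$$J_c(u)=g_0(x_u(T))+\int_0^T\big(\ell(t,u(t))+\langle c(t),u(t)\rangle\big)dt \tag{1.2}$$

subject to

$$g_j(x_u(T))\le\theta_j\quad(1\le j\le r),\qquad g_j(x_u(T))=\theta_j\quad(r<j\le n). \tag{1.3}$$

Running costs that depend on $x$ are included by adding a state variable. A control, ordinary or relaxed, is admissible if it satisfies (1.3).

**Definition 1.1.** An admissible $\bar u\in\mathcal U$ is a local minimizer if $J_c(u)\ge J_c(\bar u)$ for all admissible $u\in\mathcal U$ with $\mathbf d(u,\bar u)$ small enough.

Frankowska and Lü [9] proved second order necessary conditions for local minimizers without structural hypotheses on $U$ or on the optimal control. Their dynamics are more general than (1.1), and their equality constraint may be infinite dimensional. They left sufficient conditions for later work. The strict form of their inequality cannot be sufficient, since for $U=\{-1,1\}$ all their critical directions vanish.

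Explicit sufficient conditions close to the necessary ones are available when the extremal has a known structure. See [1, 2, 15] for ordinary differential equations with finitely many switchings, and [6, 20] for partial differential equations with a $C^1$ switching function having regular level sets. Even there, the necessary condition is a weak inequality and the sufficient one is strict, and a minimizer need not satisfy the latter.

In finite dimensional programming this last gap disappears for almost all linear perturbations of the cost and shifts of the constraints. This is a theorem of Spingarn and Rockafellar [19] for smooth data; see [8] for semialgebraic data. The generic results known to us in optimal control concern existence and uniqueness [13], the bang-bang property [7], and conjugate points of finite dimensional problems with uniformly convex Lagrangian [3].

We prove a theorem of Spingarn–Rockafellar type for $(P_{c,\theta})$, with no regularity of $U$ or $\ell$. To our knowledge it is new even when $H$ is finite dimensional. There are three obstacles.

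- The minimized Hamiltonian is merely concave in the adjoint variable. The optimality system is therefore discontinuous, and Sard's theorem does not apply to it.
- The switching function depends on the unknown control. It is not enough that a fixed curve, once perturbed, avoids the singularities of the Hamiltonian. Indeed, singular arcs can survive all small smooth perturbations (Section 5.2).
- The relevant variations of the control are measures, possibly singular, and tangents to $U$ do not describe them.

Our main observation is that all possible switching functions, and their variations, lie in the span of one compact subset of $\Sigma$, which can be specified before $c$ is chosen. For almost every $c$, the time integral of the minimized Hamiltonian is twice differentiable along the whole of this span. The minimum principle then becomes a $C^1$ Fredholm equation of index zero, to which we apply the argument of Smale [18].

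That averaging along an irregular path has a smoothing effect, and that such paths are prevalent, are ideas from regularization by noise [4, 10, 11]. We need a version for a Hilbert space and an arbitrary compact family of shifts. We prove it by a martingale construction in the spirit of [17]. The use of measures as critical directions follows [6, 20], and our curvature term is the conjugate of a second derivative, as in [16].

Section 2 states the results. Section 3 contains the smoothing theorem and the other tools, Section 4 the proofs, and Section 5 two examples.

## 2. Statement of the main results

We write $\|\cdot\|$ for supremum norms and $C$ for constants that may vary. The dual of $\Sigma$ is the space $\mathcal M$ of $H_1$-valued measures of finite variation, with pairing $(\phi\,|\,m)=\int\langle\phi,dm\rangle$. An integrable function $w$ is identified with the measure $w\,dt$. The letter $I$ denotes a subinterval of $[0,T]$.

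Put $F=f_1K_0$, so that $f=f_0+FKu$. Given $v\in\mathcal V$, the symbol $[t]$ means evaluation at $(t,x_v(t),v(t))$. For $0\le j\le n$, let $p^j_v$ be the mild solution of

$$-p_t=A^*p+f_x[t]^*p,\qquad p(T)=\nabla g_j(x_v(T)),$$

and set $\sigma^j_v(t)\triangleq F[t]^*p^j_v(t)$. Define

$$\varphi(t,q)\triangleq\min_{u\in U}\big(\ell(t,u)+\langle q,u\rangle\big)\quad(q\in H_1),\qquad \Psi(q)\triangleq\int_0^T\varphi(t,q(t))\,dt\quad(q\in\Sigma).$$

The function $\varphi(t,\cdot)$ is concave and $L$-Lipschitz, where $L=\sup_U|u|$. The weak topology of $U$ is compact and metrizable. Hence $\varphi$ is measurable in $t$, and minimizers can be selected measurably.

**Definition 2.1.** Let $v$ be an admissible control. A vector $\lambda\in\mathbb R^n$ is *compatible* with $v$ if $\lambda_j\ge0$ and $\lambda_j(g_j(x_v(T))-\theta_j)=0$ for $j\le r$.

A *normal extremal* is a pair $(\bar u,\lambda)$, with $\bar u\in\mathcal U$ admissible and $\lambda$ compatible with $\bar u$, such that

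$$\ell(t,\bar u(t))+\langle q(t),\bar u(t)\rangle=\varphi(t,q(t))\ \text{ a.e.},\qquad q\triangleq c+K\sum_{j=0}^n\lambda_j\sigma^j_{\bar u},\quad\lambda_0\triangleq1. \tag{2.1}$$

An admissible $v\in\mathcal V$ is *abnormal* if, for some compatible $\lambda\neq0$,

$$\sum_{j=1}^n\lambda_j\big(\sigma_v^j\,|\,K(v'-v)\big)\ge0\qquad\forall\,v'\in\mathcal V .$$

We call $\theta$ *qualified* if admissible relaxed controls exist and none of them is abnormal.

Relation (2.1) is the Pontryagin minimum principle. For $r=0$, an ordinary control is not abnormal exactly when it satisfies the controllability condition (2.17) of [9]. Qualification does not involve $c$, and it is automatic when $n=0$.

**Definition 2.2.** A normal extremal *has a second variation* if the following two conditions hold.

1. For every finite sum $\phi=\sum\chi_ie_i$ with scalar Lipschitz functions $\chi_i$, the limit
$$\mathsf N(\phi,\phi)=\lim_{\varepsilon\to0}\frac{2\Psi(q)-\Psi(q+\varepsilon K\phi)-\Psi(q-\varepsilon K\phi)}{\varepsilon^2} \tag{2.2}$$
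exists.
2. This limit extends to a symmetric bilinear form on $\Sigma$ with $|\mathsf N(\phi,\psi)|\le\int|\phi||\psi|\,d\nu$ for some finite nonatomic measure $\nu$.

In that case we define the curvature term and its domain by

$$\Upsilon(m)\triangleq\sup_{\phi\in\Sigma}\big(2(\phi\,|\,m)-\mathsf N(\phi,\phi)\big),\qquad V\triangleq\{m\in\mathcal M\mid\Upsilon(m)<\infty\}.$$

With the norm $\Upsilon^{1/2}$, the space $V$ is the Hilbert space dual to $(\Sigma,\mathsf N)$. Its elements are nonatomic.

Put $l=\sum_{j=0}^n\lambda_jg_j$ and $p=\sum_{j=0}^n\lambda_jp^j_{\bar u}$. For $m\in V$, let $y$ be the mild solution of $dy=(A+f_x[t])y\,dt+F[t]\,m(dt)$, $y(0)=0$. The second variation is

$$\Omega(m)\triangleq\Upsilon(m)+l_{xx}(x_{\bar u}(T))(y(T),y(T))+\int_0^T\langle p,f_{xx}[t](y,y)\rangle dt+2\int_0^T\langle p,F_x[t](y)\,m(dt)\rangle. \tag{2.3}$$

Let $\mathcal A$ be the set of indices of the active constraints, equalities included. The critical space is

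$$\mathcal C\triangleq\{m\in V\mid(\sigma^j_{\bar u}\,|\,m)=0\ \text{ for all } j\in\mathcal A\}.$$

Note that $(\sigma^j_{\bar u}\,|\,m)=\langle\nabla g_j(x_{\bar u}(T)),y(T)\rangle$.

A subset $\mathcal G$ of a separable Banach space is *prevalent* if it is universally measurable and some compactly supported Borel probability measure gives mass one to every translate of $\mathcal G$ [5, 12]. Prevalent sets are dense and stable under countable intersections. In finite dimensions, prevalence means full Lebesgue measure.

**Theorem 2.3.** *Assume **(H1)** and **(H2)**. There is a prevalent set $\mathcal G\subset\Sigma\times\mathbb R^n$ such that, for $(c,\theta)\in\mathcal G$, every normal extremal $(\bar u,\lambda)$ of $(P_{c,\theta})$ has the following properties.*

*(i) It has a second variation. The functionals $(\sigma^j_{\bar u}\,|\,\cdot)$, $j\in\mathcal A$, are linearly independent on $V$, and $\lambda_j>0$ for each active inequality. The restriction of $\Omega$ to $\mathcal C$ has trivial kernel and finite index.*

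*(ii) The following statements are equivalent:*

- *(a) $\bar u$ is a local minimizer;*
- *(b) $\Omega\ge0$ on $\mathcal C$;*
- *(c) $\Omega\ge\gamma\Upsilon$ on $\mathcal C$ for some $\gamma>0$;*
- *(d) there are $\gamma,\delta>0$ such that $J_c(u)\ge J_c(\bar u)+\gamma\,\mathbf d(u,\bar u)^2$ for all admissible $u\in\mathcal U$ with $\|x_u-x_{\bar u}\|<\delta$.*

*(iii) It extends to a family of normal extremals of $(P_{c,\theta'})$, for $\theta'$ near $\theta$, whose controls are Lipschitz in $\theta'$ for the distance $\mathbf d$.*

*Moreover, for each $R>0$, only finitely many normal extremals satisfy $|\lambda|\le R$.*

**Theorem 2.4.** *Assume **(H1)** and **(H2)**, and let $(c,\theta)\in\mathcal G$ with $\theta$ qualified. Then $(P_{c,\theta})$ has exactly one global minimizer in $\mathcal U$. It has finitely many normal extremals, and their number is odd if $n=0$. Every local minimizer is the control of a normal extremal, and hence satisfies (c) and (d).*

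**Corollary 2.5.** *Let $U$ be a nonempty compact subset of an open ball $O\subset\mathbb R^d$, and let $s>d/2$ and $s'>s+d/2$ be integers. Assume **(H2)**. Suppose that $(t,x)\mapsto f(t,x,\cdot)\in W^{s',2}(O;H)$ has the regularity required of $f_0$ in **(H1)** and grows at most linearly in $x$. Consider the system $x_t=Ax+f(t,x,u)$, and replace $\langle c(t),u\rangle$ in (1.2) by $c(t,u)$.*

*Then Theorems 2.3 and 2.4 hold for a prevalent set of $(c,\theta)\in C([0,T];W^{s,2}(O))\times\mathbb R^n$, with $\mathbf d$ replaced by the $L^1$ distance. Here $\Omega$ and the relaxed controls are those of the equivalent system (1.1) constructed in the proof.*

**Remark 2.6.** Let $\ell=0$, and consider an extremal as in Theorem 2.3. Suppose that controls $u_\varepsilon\in\mathcal U$ satisfy $u_\varepsilon=\bar u+\varepsilon u+\varepsilon^2v+o(\varepsilon^2)$ in $L^1$, with $\langle q,u\rangle=0$ a.e. Inequality (3.9) below then gives $\frac12\Upsilon(Ku)\le\int_0^T\langle q,v\rangle dt$. So on the directions used in [9], our curvature term does not exceed the one obtained there from second order tangents. It may also be finite on singular measures, which describe switching.

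**Remark 2.7.** Nothing is asserted about minimizers that admit only abnormal multipliers. Both $c$ and $\theta$ are perturbed, and the number of constraints is finite. Theorem 2.4 fails if $\Sigma$ is replaced by $C^2([0,T];H_1)$; see Section 5.2. We do not know whether it holds in $C^1([0,T];H_1)$.

## 3. Preliminaries

### 3.1. Derivatives of the final point functionals

For $v\in\mathcal V$, let $\Phi_v(t,s)$ be the evolution operator of $A+f_x[t]$, and put $Z_v(t,s)=\Phi_v(t,s)F[s]$. For $s\le t$ define $k_v^j(t,s)\in\mathcal L(H_1)$ by

$$\begin{aligned}\langle k^j_v(t,s)a,b\rangle={}&g_{j,xx}(x_v(T))\big(Z_v(T,s)a,Z_v(T,t)b\big)+\big\langle p_v^j(t),F_x[t](Z_v(t,s)a)\,b\big\rangle\\&+\int_t^T\big\langle p^j_v(\tau),f_{xx}[\tau]\big(Z_v(\tau,s)a,Z_v(\tau,t)b\big)\big\rangle d\tau .\end{aligned} \tag{3.1}$$

For $s>t$ put $k^j_v(t,s)=k^j_v(s,t)^*$. For nonatomic $m\in\mathcal M$ write $(\mathsf k^j_vm)(t)=\int k^j_v(t,s)\,m(ds)$. By Fubini's theorem, (2.3) reads

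$$\Omega(m)=\Upsilon(m)+(\mathsf km\,|\,m),\qquad\mathsf k\triangleq\sum_{j=0}^n\lambda_j\mathsf k^j_{\bar u}. \tag{3.2}$$

**Lemma 3.1.** *(i) The maps $v\mapsto x_v$ and $v\mapsto\sigma_v^j$ are continuous from $\mathcal V$ into $C([0,T];H)$ and $\Sigma$, respectively. The kernel $k^j$ is norm continuous on $\mathcal V\times\{s\le t\}$, and its values are compact operators.*

*(ii) If $v,v'\in\mathcal V$, $v_\tau=v+\tau(v'-v)$ and $w=K(v'-v)$, then*

$$\frac{d}{d\tau}g_j(x_{v_\tau}(T))=(\sigma^j_{v_\tau}\,|\,w),\qquad\frac d{d\tau}\sigma^j_{v_\tau}=\mathsf k^j_{v_\tau}w .$$

*(iii) Let $v_i\to v$ in $\mathcal V$. Let the nonatomic measures $m_i$ converge weakly-star to $m$, with*

$$\lim_{\delta\to0}\ \limsup_{i\to\infty}\ \sup_{|I|\le\delta}|m_i|(I)=0. \tag{3.3}$$

*Then $m$ is nonatomic and $\mathsf k^j_{v_i}m_i\to\mathsf k^j_vm$ in $\Sigma$.*

*Proof.* (i) Let $v_i\to v$. Let $M(\pi,s)$ be a norm continuous family of compact operators from $H_1$ into a Banach space, with $\pi$ in a compact metric space. Approximation of $M$ by piecewise constant families shows that

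$$\int_a^bM(\pi,s)(v_i-v)(s)\,ds\to0\quad\text{uniformly in }\pi,a,b. \tag{3.4}$$

Recall also that a strongly continuous family becomes norm continuous when multiplied on the right by a compact operator.

Subtract the Duhamel formulas for $x_{v_i}$ and $x_v$. The only term not controlled by $|x_{v_i}-x_v|$ is $\int_0^te^{A(t-s)}F(s,x_v(s))K(v_i-v)(s)\,ds$, which has the form (3.4). Gronwall's lemma gives $x_{v_i}\to x_v$ uniformly. The same argument applies to $p^j_v$ and to $\Phi_v(t,s)a$ for fixed $a\in H$.

Since $F=f_1K_0$ with $K_0$ compact, $Z_v(t,s)$ is jointly norm continuous. One more use of (3.4), for the integral in (3.1), proves the continuity of $k^j$. Its values are compact because they have the right factor $K_0$.

(ii) We omit the indices $j$ and $v_\tau$. Differentiation of the state and adjoint equations gives $\partial_\tau x=y$, where $y(t)=\int_0^tZ(t,s)w(s)ds$, and

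$$\langle\partial_\tau p(t),a\rangle=g_{xx}\big(y(T),\Phi(T,t)a\big)+\int_t^T\big\langle p(s),f_{xx}[s](y(s),\Phi(s,t)a)+F_x[s](\Phi(s,t)a)w(s)\big\rangle ds .$$

Insert these expressions in the derivatives of $g(x(T))$ and of $F[t]^*p(t)$.

(iii) The variation of an open set is weakly-star lower semicontinuous, so $m$ is nonatomic. Multiply $k^j$ by a continuous cut-off that vanishes near the diagonal and equals one for $|t-s|\ge\delta$. By (3.3), the resulting error is uniformly small when $\delta$ is small and $i$ is large.

The truncated kernels converge uniformly as $v_i\to v$. Their limit is continuous on the square and has compact values. It is therefore a uniform limit of finite sums of kernels $\phi(t)\otimes\psi(s)$ with $\phi,\psi\in\Sigma$, and for these the assertion is immediate. □

Let $\widehat{\mathcal V}$ be the closed convex hull in $L^2(0,T;H_1)\times\mathbb R$ of the pairs $\hat u=(u,\int_0^T\ell(t,u)dt)$, $u\in\mathcal U$. It is weakly compact and projects onto $\mathcal V$. The *relaxed problem* is to minimize $g_0(x_v(T))+z+(c\,|\,v)$ over $(v,z)\in\widehat{\mathcal V}$ with $v$ admissible. Its value $W(c,\theta)$ is lower semicontinuous, concave in $c$, and attained when finite. We recall the classical multiplier rule, with its proof.

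**Lemma 3.2.** *Let $(\bar v,\bar z)$ be a solution of the relaxed problem, or the pair associated with a local minimizer of $(P_{c,\theta})$. If $\bar v$ is not abnormal, there is a compatible $\lambda$ such that*

$$\bar z+(q\,|\,\bar v)=\Psi(q),\qquad q=c+K\Big(\sigma^0_{\bar v}+\sum_{j=1}^n\lambda_j\sigma^j_{\bar v}\Big).$$

*Proof.* Let $\Gamma(v,z)$ be the vector of linearized increments, from $(\bar v,\bar z)$ to $(v,z)$, of the cost and the active constraints. Let $P$ be the set of vectors with positive entries for the cost and the inequalities, and zero entries for the equalities.

Suppose that $0$ is interior to $\Gamma(\operatorname{co}\{\hat u\mid u\in\mathcal U\})+P$. It is then interior to a simplex with vertices $\Gamma(v_i,z_i)+\pi_i$ in this set. For barycentric coordinates $\alpha$, consider

$$(1-\varepsilon)(\bar v,\bar z)+\varepsilon\sum_i\alpha_i(v_i,z_i).$$

The true increments at this point, divided by $\varepsilon$, tend to $\sum\alpha_i\Gamma(v_i,z_i)$ uniformly in $\alpha$. By Brouwer's theorem, for small $\varepsilon$ they equal $-\sum\alpha_i\pi_i$ for some $\alpha$. This gives an admissible point with smaller cost.

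For a local minimizer, we first replace the convex combination by time sharing, in the same proportions, on a fine grid. The resulting ordinary controls lie at distance $O(\varepsilon)$ from $\bar v$. Their increments are continuous in $\alpha$ and uniformly as close to the previous ones as we wish, so the same contradiction arises.

Thus $0$ is not an interior point, and separation yields a nonzero multiplier with the right signs. Its cost component is positive, because $\bar v$ is not abnormal. After normalization, $(\bar v,\bar z)$ minimizes $z+(q\,|\,v)$ on $\widehat{\mathcal V}$, and this minimum is $\Psi(q)$. □

### 3.2. A space of switching functions

Let $\Lambda$ be the set of scalar functions on $[0,T]$ whose supremum norm and Lipschitz constant are at most $1$. Put

$$Q_0\triangleq\Big\{\sum_i\kappa_iy_ie_i\ \Big|\ |y_i|\le1\Big\},$$

which is compact in $H_1$. Let $\mathcal K\subset\Sigma$ be the closed absolutely convex hull of the following functions, where $v\in\mathcal V$ and $0\le j\le n$:

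- the functions $\sigma^j_v$;
- the functions $\mathsf k^j_vm$, where $|m|(I)\le|I|^{1/2}$ for all $I$;
- the products $\chi a$ with $\chi\in\Lambda$ and $a\in Q_0$.

By Lemma 3.1, $\mathcal K$ is compact. Its span is dense in $\Sigma$.

By Grothendieck's lemma [14, Prop. 1.e.2], a compact subset of a Banach space lies in the closed convex hull of a null sequence. Take such a sequence for $\mathcal K$. Multiply its terms by numbers that are at least $1$ and tend to infinity so slowly that the products $\psi_i$ still tend to zero. Define

$$X\triangleq\Big\{\sum_ia_i\psi_i\ \Big|\ \sum_i|a_i|<\infty\Big\},$$

with the quotient norm of $\ell^1$. Then $X$ is a separable Banach space, and the span of the $\psi_i$ is dense in $X$ and in $\Sigma$. The closed unit ball $\mathcal S$ of $X$ is compact in $\Sigma$ and contains $\mathcal K$.

Moreover, $\mathcal K$ is compact in $X$, since it is closed and lies in the image of a compact subset of $\ell^1$. *Hence the topologies of $X$ and $\Sigma$ agree on every multiple of $\mathcal K$.* Finally, put

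$$\mathcal Q\triangleq\mathcal S+K\mathcal S,\qquad Y\triangleq\bigcup_{R>0}R\mathcal Q .$$

None of these objects depends on $(c,\theta)$.

**Lemma 3.3.** *Let $\mathcal F$ be a $C^1$ map of $X\times\mathbb R^N$ into itself whose derivatives are Fredholm of index zero. Let $\psi_*=\sum_i2^{-i}\tau_i\psi_i$, where the $\tau_i$ are independent and uniform on $[0,1]$. Let $\vartheta$ be an independent random vector in $\mathbb R^N$ with a density. Then $(\psi_*,\vartheta)$ is almost surely a regular value of $\mathcal F$.*

*Proof.* Put $E_M=\operatorname{span}\{\psi_1,\dots,\psi_M\}\times\mathbb R^N$. The union of these spaces is dense. So each point has an open neighborhood $O$ on which $\operatorname{ran}D\mathcal F+E_M$ is the whole space, for some $M$.

For any translate $E$ of $E_M$, the set $O\cap\mathcal F^{-1}(E)$ is a $C^1$ manifold of dimension $\dim E_M$, and its tangent spaces contain $\ker D\mathcal F$. By Sard's theorem in equal dimensions, the critical values of $\mathcal F|_O$ meet $E$ in a null set.

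These critical values form an analytic set, so we may condition on $(\tau_i)_{i>M}$. It follows that they have probability zero. Countably many sets $O$ cover the space. □

### 3.3. Smoothing of the minimized Hamiltonian

**Definition 3.4.** A function $c\in\Sigma$ is *regularizing* if to each $q\in c+Y$ there correspond a nonnegative symmetric bilinear form $\mathsf N_q$ on $\Sigma$ and a finite positive measure $\nu_q$ with the following properties.

**(R1)** For $\phi,\psi\in\Sigma$ and continuous scalar $\chi$,

$$|\mathsf N_q(\phi,\psi)|\le\int|\phi||\psi|\,d\nu_q,\qquad\sum_i\mathsf N_q(\chi e_i,\chi e_i)\le\int\chi^2d\nu_q .$$

**(R2)** For every $R$, the maps $q\mapsto\mathsf N_q(\phi,\psi)$ and $q\mapsto\nu_q(I)$ are continuous on $c+R\mathcal Q$, and $\nu_q(I)\le C_R|I|^{1/2}$ on this set.

**(R3)** For $\phi,\psi\in X$,

$$\Psi(q+K\phi+K\psi)-\Psi(q+K\phi)-\Psi(q+K\psi)+\Psi(q)=-\int_0^1\!\!\int_0^1\mathsf N_{q+sK\phi+s'K\psi}(\phi,\psi)\,ds\,ds' .$$

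If $c$ is regularizing, so is every element of $c+Y$.

**Theorem 3.5.** *There is a random element $\zeta$ of $\Sigma$, with compactly supported law, such that for every $c_0\in\Sigma$ the function $c_0+\zeta$ is almost surely regularizing.*

We first smooth at a fixed time. Let $\rho$ be a probability density which is the square of a function in $C_c^\infty(-1,1)$, so that $\int\rho'^2/\rho<\infty$. Let the $\eta_i$ be independent with density $\rho$, and put $\xi=\sum_i\kappa_i\eta_ie_i\in Q_0$.

**Lemma 3.6.** *Let $h:H_1\to\mathbb R$ be concave and $L$-Lipschitz, let $0<b\le1$, and put $h_b(q)=\mathbb E\,h(q+b\xi)$. There are nonnegative trace class operators $\mathsf h(q)$ with $\operatorname{tr}\mathsf h(q)\le C/b$ such that, for all $q,y,z\in H_1$,*

$$h_b(q+Ky+Kz)-h_b(q+Ky)-h_b(q+Kz)+h_b(q)=-\int_0^1\!\!\int_0^1\langle\mathsf h(q+sKy+s'Kz)y,z\rangle\,ds\,ds'. \tag{3.5}$$

*The map $\mathsf h$ is uniformly continuous for the trace norm. The constant $C$ depends only on $L,K,\rho$, and the modulus of continuity only on these and on a lower bound for $b$.*

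*Proof.* Let $\partial_i$ be the derivative in the direction $Ke_i$. In any finite number of these directions, $h_b$ is a convolution with a smooth density. Put $\mathsf h_{il}=-\partial_i\partial_lh_b$. This matrix is nonnegative by concavity. Placing both derivatives on the density shows that each entry is $Cb^{-2}$-Lipschitz on $H_1$. Placing only one derivative there gives

$$\mathsf h_{ii}(q)=b^{-1}\,\mathbb E\big[\partial_ih(q+b\xi)\,\rho'(\eta_i)/\rho(\eta_i)\big].$$

Almost surely all the derivatives $\partial_ih(q+b\xi)$ exist. They then equal $\kappa_i\langle u,e_i\rangle$ for any supergradient $u$, so $\sum_i(\partial_ih/\kappa_i)^2\le L^2$. By the Cauchy–Schwarz inequality,

$$\sum_{i>M}\mathsf h_{ii}(q)\le\frac Cb\Big(\sum_{i>M}\kappa_i^2\Big)^{1/2}\qquad(M\ge0).$$

Thus the matrix defines a trace class operator with the stated bound.

Let $P_M$ be the projection on the first $M$ coordinates. The trace norm of $\mathsf h-P_M\mathsf hP_M$ is at most $2\big(\operatorname{tr}\mathsf h\cdot\sum_{i>M}\mathsf h_{ii}\big)^{1/2}$, which tends to zero uniformly in $q$. Since $P_M\mathsf hP_M$ is Lipschitz, uniform continuity follows. Identity (3.5) holds for finitely supported $y,z$, and extends to all $y,z$ by continuity. □

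*Proof of Theorem 3.5.* **Step 1. The martingale.** Let $\xi_{j,i}$ be independent copies of $\xi$. For integers $N_j$ to be chosen, put

$$\zeta_j(t)=2^{-j}\sum_{i=0}^{N_j}\big(1-|N_jt/T-i|\big)^+\xi_{j,i},\qquad\zeta=\sum_{j\ge1}\zeta_j .$$

We have $\zeta_j(t)\in2^{-j}Q_0$. Hence the series converges uniformly and the law of $\zeta$ has compact support, whatever the $N_j$ are. Set

$$c_j=c_0+\zeta_1+\dots+\zeta_j,\qquad\varphi_j(t,q)=\mathbb E\,\varphi\Big(t,q+\sum_{i>j}\zeta_i(t)\Big).$$

For each $t$, the last sum consists of a term $b\xi_{j+1,i}$ with $b\ge2^{-j-2}$ and an independent remainder. So Lemma 3.6 applies to $\varphi_j(t,\cdot)$. It gives operators $\mathsf h_j(t,q)$ with $\operatorname{tr}\mathsf h_j\le C2^j$, whose modulus of continuity in $q$ is independent of $t$ and *of all the integers $N_i$*. They are measurable in $t$, as limits of difference quotients.

From $\mathbb E\,\varphi_j(t,q+\zeta_j(t))=\varphi_{j-1}(t,q)$ we obtain

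$$\mathbb E\,\mathsf h_j(t,q+\zeta_j(t))=\mathsf h_{j-1}(t,q). \tag{3.6}$$

For $a\in Y$ define

$$\mathsf N^j_a(\phi,\psi)=\int_0^T\langle\mathsf h_j(t,c_j(t)+a(t))\phi(t),\psi(t)\rangle dt,\qquad\nu_a^j=\operatorname{tr}\mathsf h_j(t,c_j(t)+a(t))\,dt .$$

**Step 2. Choice of $N_j$.** Consider the increments

$$(\mathsf N^j_a-\mathsf N^{j-1}_a)(\phi,\psi),\qquad(\nu^j_a-\nu^{j-1}_a)([0,t]), \tag{3.7}$$

for $(a,\phi,\psi,t)$ in the compact set $j\mathcal Q\times\mathcal S\times\mathcal S\times[0,T]$. Their modulus of continuity in these parameters is deterministic, and independent of $c_0$ and of the $N_i$. Hence there is a finite set of parameters, whose cardinality $n_j$ is also independent of $c_0$ and the $N_i$, on which the supremum of their absolute values is attained up to $2^{-j-1}$.

Fix one parameter and condition on $\zeta_1,\dots,\zeta_{j-1}$. By (3.6), each increment is the time integral of a centered process bounded by $C2^j$. The values of this process at two times at distance at least $2T/N_j$ are independent. The variance of the increment is therefore at most $C4^j/N_j$.

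By Chebyshev's inequality, the supremum of the absolute values in (3.7) exceeds $2^{-j}$ with probability at most $Cn_j16^j/N_j$. Choose $N_j$ so that this is at most $2^{-j}$. The choice does not depend on $c_0$.

**Step 3. The limit.** By the Borel–Cantelli lemma, almost surely the increments (3.7) are uniformly bounded by $2^{-j}$ for all large $j$. Fix such an outcome, put $c=c_0+\zeta$, and let $R>0$.

The functions $\nu^j_a([0,t])$ converge uniformly on $R\mathcal Q\times[0,T]$ to the distribution functions of measures $\nu_{c+a}$. For all large $j$,

$$\nu_{c+a}(I)\le C2^j|I|+2^{1-j}.$$

Optimizing in $j$ gives $\nu_{c+a}(I)\le C_R|I|^{1/2}$.

The numbers $\mathsf N^j_a(\phi,\psi)$ converge uniformly on $R\mathcal Q$ for $\phi,\psi\in X$. The pairs $(\mathsf N^j_a,\nu^j_a)$ satisfy (R1), and the masses of the $\nu^j_a$ are uniformly bounded. So the convergence extends to all $\phi,\psi\in\Sigma$. Call the limit $\mathsf N_{c+a}$. Properties (R1) and (R2) follow.

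Finally, $|\varphi_j(t,c_j(t)+a(t))-\varphi(t,c(t)+a(t))|\le C2^{-j}$. Integrating (3.5) in time and letting $j\to\infty$ gives (R3). □

### 3.4. The minimizing control as a function of the switching function

In this subsection $c$ is regularizing. For $q\in c+Y$ and $u\in\mathcal U$, put

$$D_q(u)\triangleq\int_0^T\big(\ell(t,u)+\langle q,u\rangle-\varphi(t,q)\big)dt\ge0,$$

and choose $u_q\in\mathcal U$ with $D_q(u_q)=0$. Put also

$$E_q(\phi)\triangleq\Psi(q)-\Psi(q-K\phi)-(\phi\,|\,Ku_q).$$

For $\phi\in\Sigma$, let $\mathsf N_q\phi\in\mathcal M$ be the measure $\mathsf N_q(\phi,\cdot)$. By (R1), $|\mathsf N_q\phi|\le\|\phi\|\,\nu_q$.

**Lemma 3.7.** *Let $q\in c+Y$, $\phi\in X$ and $u\in\mathcal U$.*

*(i) If $(v,z)\in\widehat{\mathcal V}$ and $z+(q\,|\,v)=\Psi(q)$, then $(v,z)=\hat u_q$. In particular, $u_q$ is unique.*

*(ii) We have*

$$K(u_{q-K\phi}-u_q)=\int_0^1\mathsf N_{q-sK\phi}\,\phi\,ds,\qquad E_q(\phi)=\int_0^1(1-s)\,\mathsf N_{q-sK\phi}(\phi,\phi)\,ds, \tag{3.8}$$

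*where the first integral is taken in the weak-star sense. Moreover,*

$$(\phi\,|\,K(u-u_q))\le D_q(u)+E_q(\phi), \tag{3.9}$$

*with equality for $u=u_{q-K\phi}$.*

*(iii) For $0\le\chi\in\Lambda$, and with an absolute constant $C$,*

$$\int_0^T\chi\,|K(u-u_q)|\,dt\le C\Big(D_q(u)+\sup_{q'\in q+\mathcal Q}\int\chi^2d\nu_{q'}\Big). \tag{3.10}$$

*Proof.* (i) Apply (R3) to the pair $(\varepsilon\phi,-\varepsilon\phi)$. The symmetric second difference of the concave function $s\mapsto\Psi(q+sK\phi)$ is $O(\varepsilon^2)$, so this function is differentiable at $0$. It is bounded above by $\Psi(q)+s(\phi\,|\,Kv)$, so its derivative is $(\phi\,|\,Kv)$. The same is true with $u_q$ in place of $v$. Since $X$ is dense in $\Sigma$ and $K$ is injective, $v=u_q$. The value of $z$ is then determined.

(ii) In (R3), replace $(\phi,\psi)$ by $(-\phi,\varepsilon\psi)$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives the first identity in (3.8). The second is Taylor's formula.

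By the definition of $\varphi$, for a.e. $t$ and all $y\in H_1$,

$$\langle y,K(u-u_q)\rangle\le\big[\ell(t,u)+\langle q,u\rangle-\varphi(t,q)\big]+\big[\varphi(t,q)-\varphi(t,q-Ky)-\langle y,Ku_q\rangle\big]. \tag{3.11}$$

Equality holds if $u(t)$ is a minimizer for $q(t)-Ky$. Taking $y=\phi(t)$ and integrating gives (3.9).

(iii) Denote the supremum in (3.10) by $S$. Identify $y\in[-1,1]^M$ with $\sum_{i\le M}y_ie_i$. Then $\chi y\in X$ and $\chi Ky\in\mathcal Q$. The function $G(y)=E_q(\chi y)$ is convex and $C^2$, and $G(0)=0$. By (R1), $\Delta G\le S$.

Let $y$ be uniformly distributed on $[-1,1]^M$. Convexity and an integration by parts give

$$\mathbb E\,G(y)\le\mathbb E\,\big[y\cdot\nabla G(y)\big]=\mathbb E\sum_{i\le M}\frac{1-y_i^2}2\,\frac{\partial^2G}{\partial y_i^2}(y)\le\frac S2 .$$

Both brackets in (3.11) are nonnegative. We may therefore use (3.11) with $\chi(t)y$ in place of $y$ and replace its left side by the positive part. By Khintchine's inequality, $|P_Mw|\le C\,\mathbb E\langle y,w\rangle^+$ for all $w\in H_1$. Taking expectations and integrating in time, we obtain

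$$\int_0^T\chi\,|P_MK(u-u_q)|\,dt\le C\big(D_q(u)+S\big).$$

Let $M\to\infty$. □

For $\sigma\in X$, put

$$u(\sigma)=u_{c+K\sigma},\qquad\mathcal T_j(\sigma)=\sigma^j_{u(\sigma)},\qquad G_j(\sigma)=g_j(x_{u(\sigma)}(T)).$$

By (3.8) and (R2), for $\sigma,\sigma'$ in a bounded subset of $X$,

$$\int_I|K(u(\sigma')-u(\sigma))|\,dt\le C\,\|\sigma'-\sigma\|\,|I|^{1/2}. \tag{3.12}$$

**Lemma 3.8.** *The maps $\mathcal T_j:X\to X$ and $G_j:X\to\mathbb R$ are of class $C^1$, with*

$$D\mathcal T_j(\sigma)\phi=-\mathsf k^j_{u(\sigma)}\mathsf N_{c+K\sigma}\phi,\qquad DG_j(\sigma)\phi=-\mathsf N_{c+K\sigma}(\phi,\sigma^j_{u(\sigma)}).$$

*The range of $\mathcal T_j$ lies in $\mathcal K$, and each $D\mathcal T_j(\sigma)$ is a compact operator on $X$.*

*Proof.* By (3.8), the measures $\varepsilon^{-1}K(u(\sigma+\varepsilon\phi)-u(\sigma))$ converge weakly-star to $-\mathsf N_{c+K\sigma}\phi$. By (3.12), their variation on $I$ is at most $C|I|^{1/2}$. Parts (ii) and (iii) of Lemma 3.1 now show that the difference quotients of $\mathcal T_j$ converge in $\Sigma$ to the stated limit. By the definition of $\mathcal K$, they stay in a multiple of $\mathcal K$. Hence they converge in $X$.

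Give $R\mathcal S\times\mathcal S$ the topology of $\Sigma\times\Sigma$, for which it is compact. By (R2), (3.12) and Lemma 3.1(iii), the map

$$(\sigma,\phi)\mapsto\mathsf k^j_{u(\sigma)}\mathsf N_{c+K\sigma}\phi$$

is continuous from this set into a multiple of $\mathcal K$. It is therefore uniformly continuous into $X$, with compact range. So the Gateaux derivative of $\mathcal T_j$ is compact and depends continuously on $\sigma$ in the norm of $\mathcal L(X)$. The argument for $G_j$ is the same, using the first formula of Lemma 3.1(ii). □

## 4. Proofs of the main results

We write the minimum principle as an equation in $X$ and choose the data so that all its solutions are nondegenerate. The derivative of this equation is then identified with $\Omega$.

*Proof of Theorem 2.3.* **Step 1. The set $\mathcal G$.** Let $c$ be regularizing, and let $\{r+1,\dots,n\}\subset\mathcal A\subset\{1,\dots,n\}$. Define a map of $X\times\mathbb R^{\mathcal A}$ into itself by

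$$\mathcal F_{c,\mathcal A}(\sigma,\lambda)=\Big(\sigma-\mathcal T_0(\sigma)-\sum_{j\in\mathcal A}\lambda_j\mathcal T_j(\sigma),\ (G_j(\sigma))_{j\in\mathcal A}\Big).$$

By Lemma 3.8, it is $C^1$ and its derivatives are compact perturbations of the identity.

Let $(\bar u,\lambda)$ be a normal extremal with active set $\mathcal A$, and put $\sigma=\sum_{j=0}^n\lambda_j\sigma^j_{\bar u}\in X$. By Lemma 3.7(i), $\bar u=u(\sigma)$. Thus

$$\mathcal F_{c,\mathcal A}(\sigma,\lambda)=(0,\theta_{\mathcal A}),\qquad\theta_{\mathcal A}=(\theta_j)_{j\in\mathcal A}. \tag{4.1}$$

Let $\mathcal G$ be the set of $(c,\theta)$ with the following properties.

- **(G1)** $c$ is regularizing.
- **(G2)** For every $\mathcal A$, $D\mathcal F_{c,\mathcal A}$ is invertible at each solution of (4.1).
- **(G3)** For every $\mathcal A$, each solution of (4.1) satisfies $G_j(\sigma)\ne\theta_j$ for all $j\in\{1,\dots,n\}\setminus\mathcal A$.
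- **(G4)** Either $W(c,\theta)=+\infty$, or $W(\cdot,\theta)$ is differentiable at $c$ in each direction $K\psi_i$.

We check that $\mathcal G$ is universally measurable. For $R\in\mathbb N$, consider the continuous functions $\mathsf N_{c+a}(\phi,\psi)$ and $\nu_{c+a}([0,t])$ of $(a,\phi,\psi,t)\in R\mathcal Q\times\mathcal S\times\mathcal S\times[0,T]$. Together they form a point of a Polish space, and (R1)–(R3) are Borel conditions on $c$ and this point. So (G1) defines an analytic set.

The quantities $(\phi\,|\,Ku_q)$ are limits of difference quotients of the continuous function $\Psi$. Hence $\mathcal F_{c,\mathcal A}$ and its directional derivatives are Borel in all variables. Under (G1), failure of (G2) or (G3) means that there is a solution of (4.1) with a nonzero kernel vector or with an additional equality. These sets are thus analytic too. Condition (G4) is Borel.

Now fix $(c_0,\theta_0)$. Take $\zeta$ from Theorem 3.5, $\psi_*$ from Lemma 3.3, and $\vartheta$ uniform on $[0,1]^n$, all independent. We claim that

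$$(c,\theta)=(c_0+\zeta+K\psi_*,\ \theta_0+\vartheta)\in\mathcal G\quad\text{almost surely}.$$

Condition on $\zeta$. Almost surely $c'=c_0+\zeta$ is regularizing, and then so is $c$. Since

$$\mathcal F_{c,\mathcal A}(\sigma,\lambda)=\mathcal F_{c',\mathcal A}(\sigma+\psi_*,\lambda)-(\psi_*,0),$$

Lemma 3.3 gives (G2).

When the solutions of (4.1) are nondegenerate they are isolated, hence countably many. They do not depend on $\theta_j$ for $j\notin\mathcal A$. So (G3) follows from Fubini's theorem.

Finally, a finite concave function of $\tau_i$ is differentiable outside a countable set, which gives (G4). Thus $\mathcal G$ is prevalent.

**Step 2. Assertions (i) and (iii), and finiteness.** Let $(c,\theta)\in\mathcal G$, and let $(\bar u,\lambda)$, $\mathcal A$ and $\sigma$ be as above. Put $q=c+K\sigma$, $\mathsf N=\mathsf N_q$ and $\sigma^j=\sigma^j_{\bar u}$. By (R1)–(R3), the extremal has a second variation, and $\mathsf N$ is the form (2.2).

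If $\lambda_j=0$ for an active inequality, then (4.1) also holds for $\mathcal A\setminus\{j\}$, contrary to (G3).

By Lemma 3.8 and (G2), the operator

$$(\phi,\mu)\mapsto\Big(\phi+\mathsf k\mathsf N\phi-\sum_{j\in\mathcal A}\mu_j\sigma^j,\ \big(-\mathsf N(\phi,\sigma^j)\big)_{j\in\mathcal A}\Big) \tag{4.2}$$

is an isomorphism of $X\times\mathbb R^{\mathcal A}$. The measures $\mathsf N\phi$, $\phi\in X$, are dense in $V$. The inner product of $V$ satisfies $\langle\mathsf N\phi,m\rangle_V=(\phi\,|\,m)$ for all $\phi\in\Sigma$. Surjectivity of (4.2) therefore shows that the constraint functionals are independent on $V$.

For $m\in V$, (R1) and (R2) give $|m|(I)\le C\,\Upsilon(m)^{1/2}|I|^{1/4}$. By Lemma 3.1(iii), $\mathsf k:V\to\Sigma$ is compact. By (3.2), $\Omega$ is represented on $V$ by the operator $\mathrm{Id}+\mathsf N\mathsf k$, so its index is finite.

Let $m$ belong to the kernel of $\Omega|_{\mathcal C}$. The orthogonal complement of $\mathcal C$ is spanned by the $\mathsf N\sigma^j$, $j\in\mathcal A$. Hence, for some $\mu$,

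$$m=\mathsf N\phi,\qquad\phi\triangleq\sum_{j\in\mathcal A}\mu_j\sigma^j-\mathsf km\in\Sigma .$$

It follows that $|m|(I)\le C|I|^{1/2}$, so $\mathsf km\in X$ and $\phi\in X$. Thus $(\phi,\mu)$ lies in the kernel of (4.2), and $m=0$. This proves (i). Since $\Omega-\Upsilon$ is a compact form, it also proves that (b) implies (c).

For (iii), apply the inverse function theorem to (4.1) and use (3.12). Positive multipliers remain positive, and inactive constraints remain inactive.

The solutions of (4.1) with $|\lambda|\le R$ have $\sigma$ in a fixed multiple of $\mathcal K$. They form a compact discrete set, which is finite.

**Step 3. (a) implies (b).** Put $\mathcal L(u)=J_c(u)+\sum_{j=1}^n\lambda_j(g_j(x_u(T))-\theta_j)$. By Lemma 3.1 and (2.1), as $\mathbf d(u,\bar u)\to0$,

$$\mathcal L(u)-\mathcal L(\bar u)=D_q(u)+\tfrac12(\mathsf kw\,|\,w)+o(\mathbf d(u,\bar u)^2),\qquad w=K(u-\bar u). \tag{4.3}$$

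Let $\phi\in X$ satisfy $\mathsf N\phi\in\mathcal C$. The derivative of $(G_j)_{j\in\mathcal A}$ at $\sigma$ is onto and vanishes on $\phi$. By the implicit function theorem, there are $\phi_\varepsilon=\varepsilon\phi+o(\varepsilon)$ in $X$ with $G_j(\sigma-\phi_\varepsilon)=\theta_j$ for all $j\in\mathcal A$.

The controls $u_\varepsilon=u(\sigma-\phi_\varepsilon)$ are admissible for small $\varepsilon$, and $\mathcal L(u_\varepsilon)=J_c(u_\varepsilon)$. By (3.8) and (3.12), $\mathbf d(u_\varepsilon,\bar u)=O(\varepsilon)$, and the measures $\varepsilon^{-1}K(u_\varepsilon-\bar u)$ converge weakly-star to $\mathsf N\phi$ and satisfy (3.3). The equality case of (3.9) gives

$$D_q(u_\varepsilon)=\int_0^1s\,\mathsf N_{q-sK\phi_\varepsilon}(\phi_\varepsilon,\phi_\varepsilon)\,ds=\frac{\varepsilon^2}2\Upsilon(\mathsf N\phi)+o(\varepsilon^2).$$

By (4.3) and Lemma 3.1(iii),

$$J_c(u_\varepsilon)-J_c(\bar u)=\frac{\varepsilon^2}2\,\Omega(\mathsf N\phi)+o(\varepsilon^2).$$

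So (a) implies $\Omega(\mathsf N\phi)\ge0$. These measures are dense in $\mathcal C$, because $\mathcal C$ is closed and has finite codimension in $V$. This proves (b).

**Step 4. (c) implies (d).** Suppose that (d) fails. Then there are admissible $u_i\ne\bar u$ with

$$\|x_{u_i}-x_{\bar u}\|\to0,\qquad\mathcal L(u_i)-\mathcal L(\bar u)\le J_c(u_i)-J_c(\bar u)<\mathbf d(u_i,\bar u)^2/i. \tag{4.4}$$

The adjoint equation yields

$$\langle p(T),x_u(T)-x_{\bar u}(T)\rangle=\int_0^T\big\langle p,\ f(t,x_u,u)-f[t]-f_x[t](x_u-x_{\bar u})\big\rangle dt .$$

Hence $\mathcal L(u_i)-\mathcal L(\bar u)=D_q(u_i)+O(\|x_{u_i}-x_{\bar u}\|)$. It follows that $\varepsilon_i\triangleq D_q(u_i)^{1/2}$ tends to zero. It is positive by Lemma 3.7(i).

Put $m_i=K(u_i-\bar u)/\varepsilon_i$. Inequality (3.10) with $\chi\equiv\varepsilon_i$ gives $\mathbf d(u_i,\bar u)\le C\varepsilon_i$. Along a subsequence, $m_i$ therefore converges weakly-star to some $m$.

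Let $\delta>0$. For large $i$ and all $I$ with $|I|\le\delta$, the function

$$\chi(t)=\varepsilon_i\,\delta^{-1/4}\big(1-\operatorname{dist}(t,I)/\delta\big)^+$$

belongs to $\Lambda$. By (3.10) and (R2), $|m_i|(I)\le C\delta^{1/4}$. So (3.3) holds. Dividing (4.3) by $\varepsilon_i^2$ and using (4.4), we obtain

$$1+\tfrac12(\mathsf km\,|\,m)\le0. \tag{4.5}$$

In particular, $m\ne0$.

Next apply (3.9) to $u_i$ and $\varepsilon_i\phi$, with $\phi\in X$. In the limit, $(\phi\,|\,m)\le1+\frac12\mathsf N(\phi,\phi)$. By density, $\Upsilon(m)\le2$. Together with (4.5), this gives $m\in V$ and $\Omega(m)\le0$.

It remains to check that $m\in\mathcal C$. By (4.3) and (4.4),

$$\sum_{j=1}^r\lambda_j\big(\theta_j-g_j(x_{u_i}(T))\big)=J_c(u_i)-\mathcal L(u_i)=O(\varepsilon_i^2).$$

All terms on the left are nonnegative, and $\lambda_j>0$ for the active inequalities. Thus $g_j(x_{u_i}(T))-\theta_j=O(\varepsilon_i^2)$ for all $j\in\mathcal A$. By Lemma 3.1(ii), $(\sigma^j\,|\,m)=0$ for these $j$. This contradicts (c).

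Finally, (d) implies (a), because convergence for $\mathbf d$ implies uniform convergence of the trajectories. □

*Proof of Theorem 2.4.* Since $\theta$ is qualified, the relaxed problem has a solution $(\bar v,\bar z)$, and Lemma 3.2 applies to it. The corresponding $q$ lies in $c+KX$. By Lemma 3.7(i), $(\bar v,\bar z)=\hat u_q$. Thus $u_q\in\mathcal U$ is admissible and $J_c(u_q)=W(c,\theta)$, so it is a global minimizer.

Any global minimizer $u$ satisfies

$$W(c+sK\psi_i,\theta)\le W(c,\theta)+s(\psi_i\,|\,Ku)\qquad\forall\,s\in\mathbb R .$$

By (G4), this determines all the numbers $(\psi_i\,|\,Ku)$, and hence $u$.

Suppose that normal extremals $(u_i,\lambda^i)$ satisfy $|\lambda^i|\to\infty$. Along a subsequence, $u_i\to v$ in $\mathcal V$ and $\lambda^i/|\lambda^i|\to\mu$. Then $v$ is admissible and $\mu\neq0$ is compatible with $v$. Integrate the minimum condition (2.1), divide by $|\lambda^i|$ and pass to the limit. We find that $v$ is abnormal, a contradiction. So the multipliers are bounded, and Theorem 2.3 gives finiteness.

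If $n=0$, the extremals correspond bijectively to the zeros of $\mathrm{Id}-\mathcal T_0$ in $X$. Since $\mathcal T_0$ has relatively compact range, the Leray–Schauder degree of this map on a large ball is $1$. By (G2), each zero has index $\pm1$. Their number is therefore odd.

The last assertion follows from Lemma 3.2 and Theorem 2.3(ii). □

*Proof of Corollary 2.5.* Take $H_1=W^{s,2}(O)$ and $H_2=W^{s',2}(O)$. For $u\in U$, let $\delta_u\in H_1$ represent evaluation at $u$. The map $u\mapsto\delta_u$ is a homeomorphism of $U$ onto a compact subset of $H_1$, which we take as the new control set. Then $\langle c(t),\delta_u\rangle=c(t,u)$.

The embedding $H_2\subset H_1$ is Hilbert–Schmidt because $s'-s>d/2$. Let $B$ be its adjoint, so that $B\delta_u$ represents evaluation at $u$ in $H_2$. Put $f_0=0$ and define $f_1$ by

$$f_1(t,x)^*p=\langle p,f(t,x,\cdot)\rangle_H\in H_2 .$$

Then $f_1(t,x)B\delta_u=f(t,x,u)$, and **(H1)** holds.

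The coordinate functions belong to $H_2$, so

$$|u-u'|\le C|B(\delta_u-\delta_{u'})|\le C|K(\delta_u-\delta_{u'})| .$$

Thus $\mathbf d$ dominates the $L^1$ distance. By compactness of $U$, the two distances define the same local minimizers. Apply Theorems 2.3 and 2.4. □

## 5. Two examples

### 5.1. A semilinear wave equation

Let $D$ be a smooth bounded domain of dimension at most three. Let $\tilde f\in C^2(\mathbb R)$ have bounded first and second derivatives. Consider

$$\tilde x_{tt}=\Delta\tilde x+\tilde f(\tilde x)+Bu\ \text{ in }(0,T)\times D,\qquad\tilde x=0\ \text{ on }(0,T)\times\partial D,$$

with given initial data. The constraints are $\int_Dh_j\,\tilde x(T)=\theta_j$ for $1\le j\le n$, where $h_j\in L^2(D)$, and the cost satisfies **(H2)**.

The map $\tilde x\mapsto\tilde f(\tilde x)$ is $C^2$ from $L^6(D)$ to $L^2(D)$, with bounded derivatives; see [9, Sect. 5]. So **(H1)** holds in $H=H_0^1(D)\times L^2(D)$ for every Hilbert–Schmidt operator $B:H_1\to L^2(D)$. This covers finitely many actuators with any compact control set.

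If $D$ is an interval, we may also take $H_1=L^2(D)$ and $Bu=\mathbf 1_{D_0}u$, where $D_0\subset D$ is measurable. Indeed, let $H^s$ be the scale of spaces of the Dirichlet Laplacian, and choose $H=H^s\times H^{s-1}$ with $1/3<s<1/2$. Then $H^s\subset L^6(D)$, and the embedding $L^2(D)\subset H^{s-1}$ is Hilbert–Schmidt.

Now take one actuator, $U=\{-1,1\}$ and $\ell=0$. Then $\varphi(t,q)=-|q|$, and (2.2) becomes

$$\mathsf N(\phi,\phi)=\lim_{\varepsilon\to0+}\frac2{\varepsilon^2}\int_0^T\big(\varepsilon|\phi(t)|-|q(t)|\big)^+dt=\int_0^T\phi^2\,d\mu ,$$

where $\mu$ is twice the local time (occupation density) at level zero of the switching function $q$. Hence $\Upsilon(m)=\int(dm/d\mu)^2d\mu$ on $V$.

Let $(c,\theta)\in\mathcal G$ and $n\ge1$. By Theorem 2.3(i), $\mu$ is nonatomic and nonzero. It vanishes on every open interval where $\bar u$ is constant. Indeed, $q$ does not change sign on such an interval, so the $C^2$ function $s\mapsto\Psi(q+s\phi)$ is affine for $s\ge0$ whenever $\phi$ is Lipschitz, is supported there and has the sign of $q$.

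Every normal extremal therefore has uncountably many switching times. Theories based on finitely many switchings do not apply to it, and the condition of [9] is void. Theorem 2.3 still decides whether it is locally optimal.

### 5.2. Smooth perturbations do not suffice

Let $T=1$ and $U=\{-1,1\}$. Consider the problem

$$\text{minimize }\int_0^1\Big(\frac{x^2}2+cu\Big)dt\quad\text{subject to}\quad x_t=u,\quad x(0)=0,\quad x(1)=\theta .$$

After a state variable is added, **(H1)** and **(H2)** hold. Every $\theta\in(-1,1)$ is qualified, since only the controls $v\equiv\pm1$ can be abnormal.

Suppose that $c\in C^2([0,1])$ and that $\|c'\|$, $\|c''\|$ and $|\theta|$ are less than $1/4$. Up to an additive constant, the cost equals $\frac12\int_0^1(x-c')^2dt$. Every admissible trajectory lies between

$$x_-(t)=\max\{-t,\ \theta-1+t\}\quad\text{and}\quad x_+(t)=\min\{t,\ \theta+1-t\}.$$

The pointwise projection $x^*$ of $c'$ onto $[x_-,x_+]$ is $1$-Lipschitz and has the prescribed end values. It is therefore the unique optimal relaxed trajectory.

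The function $x^*$ is a uniform limit of admissible trajectories with slopes $\pm1$, so the relaxed and original infima coincide. Near $t=1/2$ it equals $c'$, and its slope is not $\pm1$. Hence there is no optimal control for any $(c,\theta)$ in a nonempty open subset of $C^2([0,1])\times\mathbb R$. By Theorem 2.4, the same problem has exactly one optimal control for every $(c,\theta)\in\mathcal G$ with $|\theta|<1$.
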